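# Affine-Invariant Self-Dual Smoothing of Convex and Saddle Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the closed convex functions $f$ on $\mathbb R^n$ for which both $\operatorname{dom}f$ and $\operatorname{dom}f^*$ have interior points. We show that this class carries, up to the unit of time and additive constants, exactly one nontrivial continuous, order-preserving semigroup $S_t$ that respects affine changes of variables, addition of affine functions, and scaling. It is self-dual: $(S_tf)^*=S_tf^*$. On the interior of $\operatorname{dom}f$, the function $S_tf/t$ is smooth and strongly self-concordant, and its derivatives of each order $k\ge3$ obey affine-invariant bounds that depend neither on $f$ nor on $n$. The gradient of $S_tf$ is an $nt$-subgradient of $f$, and this constant is optimal. The smoothing extends to saddle functions whose convex parents lie in the class, and it commutes with partial and saddle conjugacy.

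*Keywords:* Convex functions, saddle functions, duality, smoothing, self-concordance, Monge–Ampère flow

*2020 Mathematics Subject Classification:* 52A41, 26B25, 35K96, 90C25, 90C46

## 1. Introduction

Most ways of smoothing a convex function treat the function and its conjugate differently. Goebel [9] showed that this can be avoided: a suitable combination of a Moreau envelope and a quadratic function commutes with conjugacy, for convex and for saddle functions. Bauschke, Moffat and Wang [2] obtained another such operator from the proximal average. Both constructions need an inner product, and so does the regularity they deliver, namely strong convexity and a Lipschitz gradient. Conjugacy itself needs only the pairing of a space with its dual.

The affine-invariant counterpart of that regularity is the self-concordance of Nesterov and Nemirovskii [18]. For convex sets it is provided by the universal barrier [18, 15] and the entropic barrier [3, 7]. On cones, conjugacy interchanges these two. The canonical barrier of Hildebrand [11] and Fox [8], which is the Cheng–Yau potential [6] of a cone, is both self-concordant and self-dual. This raises the question whether self-duality, affine invariance and self-concordance can be had together for general convex functions.

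We show that they can in finite dimensions, whenever the domains of $f$ and $f^*$ have interior points. The smoothing $u(x,t)=S_tf(x)$ solves

$$\partial_tu=\tfrac12\log\det D^2u,\qquad u(\cdot,0)=f, \tag{1}$$

with the requirement that $\nabla u(\cdot,t)$ map the interior of $\operatorname{dom}f$ onto the interior of $\operatorname{dom}f^*$. No smoothness, strict convexity or boundedness is assumed of $f$ or of these sets. We prove dimension-free estimates of every order, with the sharp constant at order three. We also prove that there is essentially no other choice: among continuous, order-preserving semigroups, affine covariance singles out $S_t$, and so forces self-duality. Unlike Goebel's operator, $S_t$ preserves the interior of the domain and is not given by a closed formula.

Equation (1) is not new. Huang [12] solved it, and used its invariance under conjugacy, for $C^2$ data whose Hessian is bounded above and below. It was studied on compact Hessian manifolds in [16, 19]. It is also the translation-invariant case of the Kähler–Ricci flow. Instantaneously complete Kähler–Ricci flows from singular data, including flows on Reinhardt domains, are treated in [13], and the bare existence of a smooth flow from nonsmooth data overlaps with that work. Our contributions are the well-posedness of (1) with prescribed gradient image, the resulting exact duality, the dimension-free estimates, and the characterization.

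The third-order estimate adapts a computation of Calabi [4], and the higher-order ones use a device of Shi [22]. The characterization follows the axiomatic method of Alvarez, Guichard, Lions and Morel [1].

## 2. The case of convex functions

### 2.1. Preliminaries

For a proper, lower semicontinuous (lsc) convex function $f$ on $\mathbb R^n$, let $\Omega_f=\operatorname{int}\operatorname{dom}f$. We work in the class

$$\Gamma=\{f:\ \Omega_f\neq\emptyset,\ \Omega_{f^*}\ne\emptyset\}.$$

Convergence in $\Gamma$ means epi-convergence. We use four standard facts.

**(F1)** Epi-convergence of proper lsc convex functions is metrizable and is preserved by conjugacy. When the limit $f$ is in $\Gamma$, it is equivalent to pointwise convergence on a dense subset of $\mathbb R^n$, and it implies uniform convergence on compact subsets of $\Omega_f$ [21, Theorems 7.17, 7.58, 11.34].

**(F2)** If $f\in\Gamma$, $\limsup f_j\le f$ on $\Omega_f$ and $\limsup f_j^*\le f^*$ on $\Omega_{f^*}$, then $f_j\to f$. Indeed, the first condition bounds the upper epi-limit by $f$. By Fenchel's inequality, the second bounds the lower epi-limit from below by $\sup_{y\in\Omega_{f^*}}\{\langle\cdot,y\rangle-f^*(y)\}=f$.

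**(F3)** If $v$ is lsc and convex, has open domain, and is smooth with $D^2v>0$ there, then $\nabla v$ is a diffeomorphism of $\Omega_v$ onto $\Omega_{v^*}$ with inverse $\nabla v^*$ [20, Theorem 26.5].

**(F4)** An lsc convex function $F$ with open domain is *self-concordant* if it is $C^3$ there and $|D^3F[h,h,h]|\le2(D^2F[h,h])^{3/2}$. In that case, if $r^2=D^2F(x)[h,h]<1$, then $x+h\in\operatorname{dom}F$ and

$$(1-r)^2D^2F(x)\le D^2F(x+h)\le(1-r)^{-2}D^2F(x)$$

[18, Theorem 2.1.1].

By a *solution* on $\Omega\times(0,\infty)$, with $\Omega$ open and convex, we mean a $C^\infty$ function $u$ with $G:=D^2u>0$ and $\dot u=\frac12\log\det G$. A dot denotes $\partial_t$, while $\nabla$ and $D$ act in $x$. Suppose that $\nabla u(\cdot,t)$ has the same convex image for all $t$, and let $w$ be the conjugate of $u$ in $x$. At $y=\nabla u(x,t)$ we have

$$D^2w=G^{-1},\qquad \dot w=-\dot u,\qquad \ddot u+\ddot w=\langle\nabla\dot u,G^{-1}\nabla\dot u\rangle. \tag{2}$$

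The last identity follows by differentiating the second at fixed $y$, where $\dot x=-G^{-1}\nabla\dot u$. In particular, $w$ is a solution.

To measure higher derivatives, let $T\in(\mathbb R^n)^{\otimes k}$. Each splitting of its $k$ indices into two nonempty groups makes $T$ a linear map between Euclidean spaces of tensors. Let $\|T\|_\flat$ be the largest operator norm of these maps. For a solution $u$, put

$$U^k=D^ku[B\,\cdot,\dots,B\,\cdot],\qquad\text{where }B^TGB=I.$$

The number $\|U^k\|_\flat$ does not depend on the choice of $B$, and

$$|D^ku[h,\dots,h]|\le\|U^k\|_\flat\, G[h,h]^{k/2}.$$

### 2.2. Smoothing of convex functions

**Theorem 2.1.** *For every $f\in\Gamma$ there is exactly one solution $u$ on $\Omega_f\times(0,\infty)$ such that*

*(i) $u(\cdot,t)\to f$ pointwise on $\Omega_f$ as $t\searrow0$;*

*(ii) $\nabla u(\cdot,t)$ maps $\Omega_f$ onto $\Omega_{f^*}$ for every $t>0$.*

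**Definition 2.2.** For $t>0$, let $S_tf=u(\cdot,t)$ on $\Omega_f$ and $S_tf=+\infty$ elsewhere. Let $S_0f=f$.

**Theorem 2.3.** *Each $S_t$ maps $\Gamma$ into $\Gamma$, and*

$$(S_tf)^*=S_t(f^*). \tag{3}$$

*Furthermore:*

*(a) $S_sS_t=S_{s+t}$, and $(t,f)\mapsto S_tf$ is continuous on $[0,\infty)\times\Gamma$;*

*(b) if $f,g\in\Gamma$ and $g\le f$, then $S_tg\le S_tf$;*

*(c) if $A$ is invertible, $b\in\mathbb R^n$, $c>0$ and $\ell$ is affine, then*

$$S_{ct}\big(cf(A\cdot+b)+\ell\big)=c\,(S_tf)(A\cdot+b)+\ell+ct\left(\log|\det A|+\tfrac n2\log c\right).$$

**Theorem 2.4.** *There are constants $c_k$, $k\ge3$, depending only on $k$, with $c_3=2$, such that for every $n$ and every $f\in\Gamma$ the function $u(x,t)=S_tf(x)$ satisfies, on $\Omega_f\times(0,\infty)$:*

*(a) $\|U^k\|_\flat\le c_k\,t^{1-k/2}$;*

*(b) $|\ddot u|\le \dfrac n{2t}$ and $\langle\nabla\dot u,G^{-1}\nabla\dot u\rangle\le \dfrac nt$;*

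*(c) $|u-t\dot u-f|\le nt/2$;*

*(d) $f(x)+f^*(\nabla u(x,t))-\langle x,\nabla u(x,t)\rangle\le nt$.*

For $k=3$, part (a) says that $F=S_tf/t$ satisfies

$$\big\|(D^2F)^{-1/2}\,D^3F[h]\,(D^2F)^{-1/2}\big\|_{\rm Frob}\le2\,(D^2F[h,h])^{1/2}.$$

This is strong self-concordance in the sense of [14], and it implies self-concordance. Part (d) says that $\nabla S_tf(x)$ belongs to the $\varepsilon$-subdifferential $\partial_\varepsilon f(x)$ with $\varepsilon=nt$.

Put $\theta(t)=\frac n2(t\log t-t)$. If $f$ is the indicator of the nonnegative orthant, then $S_tf=-t\sum\log x_i+\theta(t)$. Equality holds in (b), (c), (d), and in (a) for $k=3$.

No other method does better for this $f$. Suppose that $v/t$ is self-concordant with the open orthant as its domain, and that $\nabla v(x)\in\partial_\varepsilon f(x)$ there. Then $\nabla v\le0$ and $-\langle x,\nabla v\rangle\le\varepsilon$. By (F4), $\partial_i^2v\ge t/x_i^2$. Integrating from $x_i$ to $\infty$ gives $-\partial_iv\ge t/x_i$, so $\varepsilon\ge nt$.

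The next result shows that $S_t$ is canonical. Its hypotheses mention neither conjugacy nor differentiability.

**Theorem 2.5.** *Let $T_t:\Gamma\to\Gamma$, $t\ge0$, satisfy the following conditions.*

*(A1) $T_0$ is the identity, $T_sT_t=T_{s+t}$, and $(t,f)\mapsto T_tf$ is continuous.*

*(A2) If $g\le f$, then $T_tg\le T_tf$.*

*(A3) $T_t(f(\cdot+b)+\ell)=(T_tf)(\cdot+b)+\ell$ for all $b\in\mathbb R^n$ and all affine $\ell$.*

*(A4) For invertible $A$ and $c>0$, $T_{ct}(cf\circ A)=c(T_tf)\circ A+\chi(A,c,t)$, where the constant $\chi$ does not depend on $f$.*

*Then there are $\kappa\ge0$ and $\beta\in\mathbb R$ such that $T_tf=S_{\kappa t}f+\beta t$ for all $t\ge0$ and $f\in\Gamma$.*

By Theorem 2.3, every family of this form satisfies (A1)–(A4). The proofs occupy the rest of this section.

### 2.3. Estimates in the periodic case

Let $\mathcal P$ consist of the smooth functions on $\mathbb R^n$ that have positive definite Hessian and are the sum of a positive definite quadratic form and a function periodic with respect to some lattice. This class is preserved by conjugacy.

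For $f\in\mathcal P$ there is a solution on $\mathbb R^n\times[0,\infty)$, smooth up to $t=0$, with $u(\cdot,0)=f$ and with $u(\cdot,t)-f$ periodic. This is [19, Theorem 1] for a flat torus; see also [5, 16]. We call it a *periodic solution*. By (2), its conjugate is a periodic solution starting from $f^*$.

**Lemma 2.6.** *$\mathcal P$ is dense in $\Gamma$.*

*Proof.* Every $f\in\Gamma$ is an epi-limit of finite Lipschitz convex functions. Let $g$ be such a function, with Lipschitz constant $K$, and set

$$g_R(x)=\sup_{z\in R\mathbb Z^n}\left\{g(x-z)+\langle z,x\rangle-\tfrac12|z|^2\right\}.$$

Then $g_R$ is finite and convex, $g_R-\frac12|\cdot|^2$ is periodic, and $g_R=g$ for $|x|\le R/2-K$. Mollify $g_R$ with an even kernel, and take a convex combination with a small weight on $\frac12|\cdot|^2$. The result is in $\mathcal P$. A diagonal argument finishes the proof. □

**Lemma 2.7.** *Let $W$ be obtained by contracting one or more indices of a tensor $T$ with indices of a tensor $T'$, so that each of $T,T'$ keeps a free index. Then $\|W\|_\flat\le\|T\|_\flat\|T'\|_\flat$.*

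*Proof.* Split the indices of $W$ into nonempty sets of inputs and outputs. After possibly exchanging $T$ and $T'$, the tensor $T$ has an input and $T'$ has an output. Regard the contracted indices as further outputs of $T$ and further inputs of $T'$. Then $W=(\mathrm{id}\otimes T')(T\otimes\mathrm{id})$, and the splittings used for $T$ and $T'$ have both groups nonempty. □

**Proposition 2.8.** *Periodic solutions satisfy (a), (b) and (c) of Theorem 2.4.*

*Proof.* Let

$$\square=2\partial_t-\operatorname{tr}(G^{-1}D^2\,\cdot\,).$$

If a function attains its maximum over a time slab after the initial time, then its image under $\square$ is nonnegative at that point. The maxima below exist by periodicity.

*Step 1: time derivatives.* Differentiating the equation gives $\square\dot u=0$, $2\ddot u=\operatorname{tr}(G^{-1}\dot G)$, and

$$\square\ddot u=-\operatorname{tr}\big((G^{-1}\dot G)^2\big)\le-\tfrac4n\ddot u^2.$$

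At a positive maximum of $t\ddot u$ we obtain $0\le2\ddot u-\frac4nt\ddot u^2$. Hence $\ddot u\le n/(2t)$. The conjugate solution obeys the same bound, so the last identity in (2) gives all of (b). Since $\partial_t(u-t\dot u)=-t\ddot u$, part (c) follows.

*Step 2: a moving frame.* Fix a point $(x_0,t_0)$ and a matrix $B$ with $B^TGB=I$ there. Replacing $u$ by the periodic solution $u(x_0+Bx,t)+t\log|\det B|$, we may assume that $G=B=I$ at the point. Nearby, define $U^k$ using the matrix $E=G^{-1/2}$.

Subscripts on $u$ and $G$ denote space derivatives, and repeated indices are summed. All formulas are evaluated at the chosen point. Put $N=\sum_jG_j^2$, so that $N_{ab}=\operatorname{tr}(G_aG_b)$.

The power series of $\log\det G$ about $I$ gives

$$\square u_{a_1\dots a_k}=\sum_{m=2}^k\frac{(-1)^{m-1}}m\sum_{(I_1,\dots,I_m)}\operatorname{tr}(G_{I_1}\cdots G_{I_m}). \tag{4}$$

The inner sum runs over ordered partitions of $\{1,\dots,k\}$ into nonempty blocks, and $G_I$ is the derivative of $G$ in the variables $x_{a_\mu}$, $\mu\in I$. In particular, $\square G=-N$. From $E=I-\frac12(G-I)+\frac38(G-I)^2+\cdots$ we obtain

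$$\partial_jE=-\tfrac12G_j,\qquad\square E=\tfrac12N-\tfrac34N=-\tfrac14N.$$

Now apply the rule $\square(\phi\psi)=\phi\,\square\psi+\psi\,\square\phi-2\nabla\phi\cdot\nabla\psi$. Below, $p$ stands in place of $a_\mu$ and $q$ in place of $a_\nu$:

$$\partial_jU^k_{a_1\dots a_k}=u_{a_1\dots a_kj}-\tfrac12\sum_\mu u_{a_1..p..a_k}u_{pa_\mu j}, \tag{5}$$

$$\begin{aligned}\square U^k_{a_1\dots a_k}={}&\square u_{a_1\dots a_k}+\sum_\mu u_{a_1..p..a_kj}\,u_{pja_\mu}-\tfrac14\sum_\mu N_{a_\mu p}\,u_{a_1..p..a_k}\\&-\tfrac12\sum_{\mu<\nu}u_{a_1..p..q..a_k}\,u_{jpa_\mu}u_{jqa_\nu}.\end{aligned} \tag{6}$$

For $k\ge3$, the first sum in (6) cancels exactly those terms of (4) in which $m=2$ and one block is a singleton. So no derivative of order $k+1$ remains.

Every remaining term is built from $U^3,\dots,U^k$ by successive contractions of the kind allowed in Lemma 2.7. For the traces in (4), this holds because each block is nonempty. For the last two sums in (6), contract the two third-order factors first. The number of terms and their coefficients depend only on $k$. If $k\ge4$, then $U^k$ occurs at most twice in each term.

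*Step 3: order three.* Here (6) reads

$$\square U^3_{abc}=\tfrac12\operatorname{tr}(G_aG_bG_c)-\tfrac14\big(N_{ap}u_{pbc}+N_{bp}u_{apc}+N_{cp}u_{abp}\big).$$

Let $Z=\sum_{b,c}(U^3_{1bc})^2$, which equals $N_{11}$ at the point. By the symmetry of $D^3u$,

$$\begin{aligned}\square Z&\le2u_{1bc}\,\square U^3_{1bc}\\&=\sum_j\Big(\operatorname{tr}(G_1G_jG_1G_j)-\operatorname{tr}(G_1^2G_j^2)\Big)-\tfrac12\sum_pN_{1p}^2\\&=-\tfrac12\sum_j\|G_1G_j-G_jG_1\|_{\rm Frob}^2-\tfrac12\sum_pN_{1p}^2\ \le\ -\tfrac12Z^2.\end{aligned}$$

The maximum of $Z$ over admissible $B$ is $\|U^3\|_\flat^2$. Maximize $tZ$ over $x$, $B$ and $t\in[0,T]$, and apply Step 2 at a maximizer. If the maximum is positive, then $0\le2Z-\frac t2Z^2$ there. Thus $t\|U^3\|_\flat^2\le4$.

*Step 4: higher orders.* Let $k\ge4$, and assume (a) for orders $3,\dots,k-1$. The scaling $u\mapsto\lambda^{-1}u(\sqrt\lambda x,\lambda t)$ preserves periodic solutions, so it suffices to bound $\|U^k\|_\flat$ at $t=1$. We write $c$ for constants depending only on $k$. Choose such a constant $A>0$ with $\|U^{k-1}\|_\flat^2\le A$ for $t\in[\frac12,1]$.

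For a unit tensor $\xi\in(\mathbb R^n)^{\otimes m}$ with $1\le m\le k-2$, let

$$X=|U^{k-1}\xi|^2,\qquad Y=|U^k\xi|^2,\qquad W=(t-\tfrac12)(8A+X)Y,$$

where $\xi$ is contracted with the first $m$ indices. By symmetry and transposition, the maximum of $Y$ over $m$ and $\xi$ is $\|U^k\|_\flat^2$.

Maximize $W$ over $x$, $B$, $m$, $\xi$ and $t\in[\frac12,1]$. We may assume that the maximum is positive. Since $0\le X\le A$, at a maximizer we have $\|U^k\|_\flat^2\le2Y$.

Apply Step 2 there, with $\xi$ fixed, and put $P=|\nabla(U^{k-1}\xi)|$ and $R=|\nabla(U^k\xi)|$. By (5), (6) and Lemma 2.7,

$$P^2\ge\tfrac12Y-c,\qquad\square X\le-2P^2+c,\qquad\square Y\le-2R^2+c(1+Y^{3/2}).$$

Also $|\nabla X|\le2\sqrt A\,P$ and $|\nabla Y|\le2\sqrt Y\,R$. Therefore

$$\begin{aligned}\square\big((8A+X)Y\big)&\le-2P^2Y-16AR^2+8\sqrt{AY}\,PR+c(1+Y^{3/2})\\&\le-P^2Y+c(1+Y^{3/2})\\&\le-\tfrac12Y^2+c(1+Y^{3/2}).\end{aligned}$$

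It follows that

$$0\le\square W\le18AY+(t-\tfrac12)\left(-\tfrac12Y^2+c(1+Y^{3/2})\right).$$

This forces $(t-\frac12)Y\le c$, and so $\max W\le c$. At $t=1$ we have $4A\|U^k\|_\flat^2\le\max W$, which completes the induction. □

### 2.4. Passage to general convex functions

Call a solution $u$ on $\Omega_f\times(0,\infty)$ *regular for $f$* if:

- each $u(\cdot,t)$, extended by $+\infty$, is lsc, and its conjugate $u^*(\cdot,t)$ has domain $\Omega_{f^*}$;
- the pairs $(u,f)$ and $(u^*,f^*)$ both satisfy (a), (b) and (c) of Theorem 2.4.

By (F3) and (2), $u^*$ is then regular for $f^*$, and $u$ satisfies (ii) of Theorem 2.1. Periodic solutions are regular.

We record three consequences of regularity. First, (b) gives $|\dot u(x,t)|\le|\dot u(x,1)|+\frac n2|\log t|$. By (c), then, $u(\cdot,t)\to f$ locally uniformly on $\Omega_f$ as $t\searrow0$.

Second, adding (c) for $u$ and for $u^*$ and using $\dot u^*=-\dot u$ gives (d).

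Third, let $x\in\Omega_f$ and $r^2=G(x,t)[h,h]/t<1$. Apply (c) at $x+h$, and then (F4) to $u(\cdot,t)/t$. This gives $x+h\in\Omega_f$ and

$$f(x+h)\le u(x,t)-t\dot u(x,t)+\langle\nabla u(x,t),h\rangle+t\gamma(r), \tag{7}$$

where $\gamma(r)=\frac{r^2}{2(1-r)^2}-n\log(1-r)+\frac n2$.

**Lemma 2.9.** *Let $Q=\{x_0+Bz:\|z\|_\infty\le\pi/2\}\subset\Omega$, with $B$ invertible. Let $v$ be a solution on $\Omega\times(0,\infty)$ that converges uniformly on $Q$, as $t\searrow0$, to a function bounded above by an affine function $\ell$. Then*

$$v(x_0,t)\le\ell(x_0)+\theta(t)-t\log|\det B|.$$

*Proof.* The function

$$w(x,t)=\ell(x)-t\sum_i\log\cos z_i+\theta(t)-t\log|\det B|,\qquad x=x_0+Bz,$$

is a solution on $\operatorname{int}Q$ that tends to $+\infty$ at $\partial Q$. So $v-w-\varepsilon t$ attains its maximum over $\operatorname{int}Q\times[s,T]$. At a maximizer with $t>s$ we would have $\dot v\ge\dot w+\varepsilon$ and $D^2v\le D^2w$, contradicting the equation. The maximum is therefore attained at $t=s$. Let $s,\varepsilon\searrow0$. □

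**Lemma 2.10.** *Let $f_j\to f$ in $\Gamma$, and let $u_j$ be regular for $f_j$. Then there is a solution $u$, regular for $f$, such that along a subsequence $u_j\to u$ and $u_j^*\to u^*$ in $C^\infty_{\rm loc}$ on $\Omega_f\times(0,\infty)$ and $\Omega_{f^*}\times(0,\infty)$, respectively.*

*Proof.* By (F1) and Lemma 2.9, the functions $u_j$ and $u_j^*$ are locally uniformly bounded above on these sets, for large $j$. Fenchel's inequality then bounds them below. By (c), $\dot u_j$ is locally bounded, so $\det D^2u_j$ is locally bounded away from zero.

For a unit vector $e$, let $\phi(s)=u_j(x+se,t)$. By (a) with $k=3$,

$$\phi''(s)\ge\big(\phi''(0)^{-1/2}+s/\sqrt t\big)^{-2}\qquad(s\ge0).$$

The integral of the right side over a fixed interval $[0,\delta]$ tends to infinity with $\phi''(0)$. But $\phi'$ is locally bounded, by convexity. Hence $D^2u_j$ is locally bounded above, and the determinant bound makes it locally uniformly positive definite.

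Now (a) bounds all space derivatives, and the equation bounds all time derivatives. The same holds for $u_j^*$. Along a subsequence, $u_j$ and $u_j^*$ converge smoothly to solutions $u$ and $w$. These satisfy (a), (b) and (c) with $f$ and $f^*$, respectively.

By epi-convergence, (d) and (7) also pass to the limit. From (d), $\nabla u(\cdot,t)$ takes its values in $\operatorname{dom}f^*$. It is an open map, so its values lie in $\Omega_{f^*}$. Likewise, $\nabla w(\cdot,t)$ takes its values in $\Omega_f$. Passing to the limit in the relations between $u_j$ and $u_j^*$, we find that these two gradients are mutually inverse, and that $u(x,t)+w(y,t)=\langle x,y\rangle$ at $y=\nabla u(x,t)$.

From (7), the open ellipsoid $\{x+h:G(x,t)[h,h]<t\}$ lies in $\Omega_f$. Take $x\in\Omega_f$ and $\bar x\in\partial\Omega_f$, and put $\phi(s)=u(x+s(\bar x-x),t)$. Since $\bar x$ lies in none of these ellipsoids, $\phi''(s)\ge t/(1-s)^2$. Thus $\phi(s)\to\infty$ as $s\nearrow1$, and the extension of $u(\cdot,t)$ by $+\infty$ is lsc. The same is true of $w$. By (F3), $w=u^*$. □

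**Lemma 2.11.** *Let $u$ be regular for $f$. Let $v$ be any solution on $\Omega_f\times(0,\infty)$ that converges locally uniformly, as $t\searrow0$, to a function $v_0\le f$. Then $v\le u$.*

*Proof.* Fix $(x,t)$ and take

$$B=\frac{\sqrt t}{\pi\sqrt n}\,G(x,t)^{-1/2}.$$

On the corresponding set $Q$ centered at $x$, inequality (7) holds with $r\le\frac12$, and so it supplies an affine majorant of $v_0$. Moreover,

$$\log|\det B|=\tfrac n2\log t-n\log(\pi\sqrt n)-\dot u(x,t).$$

When we apply Lemma 2.9, the terms $t\dot u$ and $t\log t$ cancel. We obtain

$$v-u\le C_nt\quad\text{on }\Omega_f\times(0,\infty), \tag{8}$$

where $C_n$ depends only on $n$.

Let $\square$ be the operator associated with $u$. Concavity of $\log\det$ gives $\square(v-u)\le0$. Fix $0<s<T$ and $y_0\in\Omega_{f^*}$, and set

$$\psi=u-(t-s)\dot u+\tfrac n2t-\langle y_0,x\rangle.$$

Since $\square u=2\dot u-n$ and $\square\dot u=0$, we have $\square\psi=0$.

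By (b) and Taylor's formula, $\psi$ differs by a bounded amount from $u(x,s)-\langle y_0,x\rangle$ on $\Omega_f\times[s,T]$. The latter function is bounded below, and its sublevel sets are compact subsets of $\Omega_f$. In view of (8), the function $v-u-\varepsilon(\psi+t)$ attains its maximum over $\Omega_f\times[s,T]$.

Its image under $\square$ is negative, so the maximum occurs at $t=s$. Letting $\varepsilon\searrow0$ gives $v-u\le C_ns$ on $\Omega_f\times[s,T]$. Now let $s\searrow0$. □

*Proof of Theorems 2.1, 2.3 and 2.4.* Lemmas 2.6 and 2.10 give a regular solution $u$ for every $f\in\Gamma$. It satisfies (i) and (ii).

Let $v$ be another solution with (i) and (ii). By convexity, the convergence in (i) is locally uniform, so Lemma 2.11 gives $v\le u$.

By (F1), the closures of $v(\cdot,t)$ epi-converge to $f$. Their conjugates $w(\cdot,t)$ therefore converge to $f^*$ locally uniformly on $\Omega_{f^*}$. By (ii) and (2), $w$ is a solution on $\Omega_{f^*}\times(0,\infty)$. Lemma 2.11, applied to $u^*$, gives $w\le u^*$. For $y=\nabla u(x,t)$ we conclude that

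$$u(x,t)=\langle x,y\rangle-u^*(y,t)\le\langle x,y\rangle-w(y,t)\le v(x,t).$$

This proves Theorem 2.1. Theorem 2.4 and identity (3) now follow from the regularity of $u$ and $u^*$.

The semigroup law and Theorem 2.3(c) follow from uniqueness, since in each case both sides solve the same problem. If $g\le f$, then $\Omega_f\subset\Omega_g$, and Lemma 2.11 gives Theorem 2.3(b).

Finally, let $f_j\to f$ and $t_j\to t$. If $t>0$, then Lemma 2.10, uniqueness and (F2) give $S_{t_j}f_j\to S_tf$. If $t=0$, apply Lemma 2.9 on small cubes, with $\ell$ constant. This gives $\limsup S_{t_j}f_j\le f$ on $\Omega_f$, and the same for the conjugates. Again (F2) applies. □

### 2.5. Proof of the characterization

*Proof of Theorem 2.5.* For positive definite $M$, let $q_M(x)=\frac12\langle Mx,x\rangle$. A translate of $q_M$ differs from $q_M$ by an affine function. So (A3) shows that $T_tq_M-q_M$ is finite and constant. By (A1) and (A3), it equals $t\phi(M)$ for some continuous function $\phi$.

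By (A4) with $c=t=1$, the difference $\phi(A^TMA)-\phi(M)$ does not depend on $M$. As a function of $A$, it is therefore a continuous homomorphism $GL(n)\to\mathbb R$, that is, $\kappa\log|\det A|$ for some $\kappa$. Thus

$$\phi(M)=\beta+\tfrac\kappa2\log\det M.$$

Applying (A2) to $q_I\le q_{2I}$ and evaluating at $0$ gives $\kappa\ge0$.

Next use (A4) with $A=rI$, $c=r^{-2}$ and $t=r^2$. Testing on $q_I$ shows that the constant $\chi$ vanishes. Hence

$$T_1\big(r^{-2}f(r\,\cdot)\big)=r^{-2}(T_{r^2}f)(r\,\cdot). \tag{9}$$

Let $f\in\mathcal P$, let $u$ be its periodic solution, and put

$$g_{x,s,r}(z)=r^{-2}\big(u(x+rz,s)-u(x,s)-r\langle\nabla u(x,s),z\rangle\big).$$

By (9) and (A3),

$$r^{-2}\big[(T_{r^2}S_sf)(x)-u(x,s)\big]=(T_1g_{x,s,r})(0).$$

If $(x',s',r)\to(x,s,0)$, then $g_{x',s',r}\to q_{G(x,s)}$. By (A1) and (F1), the right side tends to $\phi(G(x,s))=\beta+\kappa\dot u(x,s)$. The family $g_{x,s,r}$ is periodic in $x$, so compactness makes this convergence uniform for $x\in\mathbb R^n$ and bounded $s$. Therefore

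$$T_\varepsilon S_sf=S_{s+\kappa\varepsilon}f+\beta\varepsilon+o(\varepsilon)$$

uniformly on $\mathbb R^n$, for bounded $s$.

By (A2) and (A3), $T_t$ does not increase the supremum distance between functions. Take $m$ steps of length $\varepsilon=t/m$ and let $m\to\infty$. This gives $T_tf=S_{\kappa t}f+\beta t$. Lemma 2.6 and continuity extend the identity to all of $\Gamma$. □

## 3. The case of saddle functions

### 3.1. Preliminaries

We follow the conventions of [9]; see also [20, Sections 33–37]. Let $h$ be a proper and closed convex-concave function on $\mathbb R^m\times\mathbb R^l$, and let $n=m+l$. Its equivalence class is determined by its convex parent $f$, and

$$f(x,q)=\sup_y\{h(x,y)+\langle q,y\rangle\},\qquad f^*(p,y)=\sup_x\{\langle p,x\rangle-h(x,y)\}.$$

The conjugate class $h^*$ has the convex parent $(p,y)\mapsto f^*(p,-y)$.

We assume throughout that $f\in\Gamma$. Let $C$ be the projection of $\Omega_f$ on the $x$-space, and let $D$ be the projection of $\Omega_{f^*}$ on the $y$-space. Then $C\times D$ is the interior of $\operatorname{dom}h$. On this set all members of the class are finite and agree.

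### 3.2. Smoothing of saddle functions

**Definition 3.1.** Let $S_th(x,y)=\inf_q\{S_tf(x,q)-\langle y,q\rangle\}$. Its equivalence class is the one with convex parent $S_tf$.

The next theorem describes $S_th$ by an equation of its own. This equation, and its relation to (1) under the partial Legendre transform, appear in the work of Streets and Warren [23].

**Theorem 3.2.** *Let $h$ be a proper and closed saddle function with convex parent $f\in\Gamma$. Then, as equivalence classes,*

$$(S_th)^*=S_t(h^*),$$

*and*

$$\sup_x\{\langle p,x\rangle-S_th(x,y)\}=S_t(f^*)(p,y).$$

*Moreover, $H(x,y,t)=S_th(x,y)$ is the only smooth function on $C\times D\times(0,\infty)$ with these properties:*

*(i) $H_{xx}>0$, $H_{yy}<0$, and $\dot H=\frac12\log\det H_{xx}-\frac12\log\det(-H_{yy})$;*

*(ii) $H\to h$ pointwise on $C\times D$ as $t\searrow0$;*

*(iii) for each $t$, the maps $(x,y)\mapsto(x,-H_y)$ and $(x,y)\mapsto(H_x,y)$ have images $\Omega_f$ and $\Omega_{f^*}$, respectively.*

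*For every direction $d=(d_1,d_2)$ it satisfies*

$$|D^3H[d,d,d]|\le2t^{-1/2}\big(H_{xx}[d_1,d_1]-H_{yy}[d_2,d_2]\big)^{3/2}. \tag{10}$$

Inequality (10) is the self-concordance inequality of Nemirovski [17] for the convex-concave function $H/t$.

*Proof.* The partial conjugate of $S_th$ in $x$ is $(S_tf)^*=S_t(f^*)$. The convex parent of $(S_th)^*$ is $(p,y)\mapsto(S_tf)^*(p,-y)$. By (3) and Theorem 2.3(c), this is the smoothing of the convex parent of $h^*$. The two duality statements follow.

Write $u=S_tf$ and fix $x\in C$. By [20, Theorem 16.3], the conjugate of $u(x,\cdot)$ is $y\mapsto\inf_p\{u^*(p,y)-\langle p,x\rangle\}$, whose domain is $D$. By (F3), the map $(x,q)\mapsto(x,u_q)$ is therefore a diffeomorphism of $\Omega_f$ onto $C\times D$. At $y=u_q$ we have

$$H_x=u_x,\quad H_y=-q,\quad\dot H=\dot u,\quad H_{yy}=-u_{qq}^{-1},\quad H_{xx}=u_{xx}-u_{xq}u_{qq}^{-1}u_{qx}.$$

The Schur determinant formula gives (i), and Theorem 2.1(ii) gives (iii). By (F1), the slices $u(x,\cdot)$ epi-converge to $f(x,\cdot)$ as $t\searrow0$. Their conjugates then converge on $D$, which is (ii).

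Conversely, suppose that $H$ satisfies (i)–(iii). Define $v(x,q,t)=H+\langle q,y\rangle$ at $q=-H_y$. The same formulas show that $v$ is a solution on $\Omega_f\times(0,\infty)$ with gradient image $\Omega_{f^*}$. For $x\in C$, the closures of $-H(x,\cdot,t)$ epi-converge to $f(x,\cdot)^*$. Hence $v\to f$ on $\Omega_f$, and Theorem 2.1 gives $v=u$.

To prove (10), take a curve $(x,q,p,y)$ in the graph of $\nabla u$ with $(x',y')=d$, and write $z=(x,q)$. Differentiate the relations $(p,y)=\nabla u(x,q)$ and $(p,-q)=\nabla H(x,y)$ once and twice. This gives

$$D^2u[z',z']=\langle p',x'\rangle+\langle y',q'\rangle=H_{xx}[d_1,d_1]-H_{yy}[d_2,d_2],$$

$$D^3u[z',z',z']=\langle p'',x'\rangle-\langle p',x''\rangle+\langle y'',q'\rangle-\langle y',q''\rangle=D^3H[d,d,d].$$

Now apply Theorem 2.4(a) with $k=3$. □

## 4. Applications

### 4.1. Dual problems in optimization

Let $f\in\Gamma$ be a function on $\mathbb R^m\times\mathbb R^l$, with $n=m+l$. Consider the primal problem of minimizing $f(x,0)$ and the dual problem of maximizing $-f^*(0,y)$. Assume that both are strictly feasible, meaning that $\Omega_f$ contains a point $(x,0)$ and $\Omega_{f^*}$ contains a point $(0,y)$.

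By (3), the smoothed problems, with objectives $\varphi_t=S_tf(\cdot,0)$ and $-\psi_t=-S_tf^*(0,\cdot)$, are again dual to each other. Their solutions form a central path with the usual estimates of conic programming.

**Proposition 4.1.** *Under these assumptions, $\varphi_t$ and $\psi_t$ have unique minimizers $x_t$ and $y_t$, which are smooth in $t>0$. They satisfy*

$$0\le f(x_t,0)+f^*(0,y_t)\le nt,\qquad D^2\varphi_t(x_t)[\dot x_t,\dot x_t]+D^2\psi_t(y_t)[\dot y_t,\dot y_t]\le\frac nt.$$

*Proof.* As in the proof of Theorem 3.2, the conjugate of $\varphi_t$ has an open domain that contains $0$. So $x_t$ exists and is unique, and it is smooth in $t$ by the implicit function theorem. Put $z=(x_t,0)$. Then $\zeta=\nabla S_tf(z)$ has the form $(0,y_t)$. Since $\nabla S_tf^*(\zeta)=z$, the point $y_t$ minimizes $\psi_t$.

The first estimate is Fenchel's inequality together with Theorem 2.4(d), because $\langle z,\zeta\rangle=0$. For the second, note that $\dot\zeta-G\dot z=\nabla\dot u$ and $\langle\dot z,\dot\zeta\rangle=0$. Hence

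$$\langle G\dot z,\dot z\rangle+\langle G^{-1}\dot\zeta,\dot\zeta\rangle=\langle\nabla\dot u,G^{-1}\nabla\dot u\rangle\le n/t.\qquad\square$$

In the local norms of the self-concordant functions $\varphi_t/t$ and $\psi_t/t$, the path between times $t_1<t_0$ thus has length at most $\sqrt n\log(t_0/t_1)$. This is a geometric statement. We make no claim about the cost of evaluating $S_tf$.

### 4.2. Dual problems of calculus of variations

Let $g\in\Gamma$ on $\mathbb R^d$ and $L\in\Gamma$ on $\mathbb R^{2d}$. Consider the dual Bolza functionals from [9],

$$J(x)=g(x(0))+\int_0^\tau L(x,x')\,ds,\qquad J_*(p)=g^*(p(0))+\int_0^\tau L^*(p',p)\,ds.$$

State constraints are allowed. By Theorem 3.2, the Hamiltonian $H_t(x,p)=\sup_v\{\langle p,v\rangle-S_tL(x,v)\}$ is $C^\infty$ on the interior of its domain.

Suppose that $(x,p)$ solves the Hamiltonian system of $H_t$ in that interior on $[0,\tau]$, with $p(0)=\nabla S_tg(x(0))$. Then $(p',p)=\nabla S_tL(x,x')$. Theorem 2.4(d), applied to $g$ and $L$, gives

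$$J(x)+J_*(p)\le\langle x(\tau),p(\tau)\rangle+(1+2\tau)\,d\,t.$$

By Fenchel's inequality, $J+J_*\ge\langle x(\tau),p(\tau)\rangle$ for all pairs of arcs with these terminal points. Each of the two arcs is therefore feasible for its original, nonsmooth problem. Each is optimal to within $(1+2\tau)\,d\,t$ among arcs with the same terminal point.

### 4.3. Barriers

Let $\Omega\subset\mathbb R^n$ be a nonempty open convex set that contains no line. Its Cheng–Yau potential is the unique convex solution of $\det D^2F=e^{2F}$ on $\Omega$ whose Hessian metric is complete [6], [8, Theorem 1.3].

**Corollary 4.2.** *The Cheng–Yau potential $F$ of such a set is a strongly self-concordant barrier with parameter $n$. For every $k\ge3$,*

$$|D^kF[h,\dots,h]|\le c_k\,(D^2F[h,h])^{k/2},$$

*where $c_k$ depends neither on $\Omega$ nor on $n$.*

*Proof.* The indicator $f$ of $\overline\Omega$ is in $\Gamma$, and $cf=f$ for all $c>0$. By Theorem 2.3(c), $S_tf=tF+\theta(t)$ with $F=S_1f+n/2$. Equation (1) becomes $\det D^2F=e^{2F}$, and (F4) shows that the Hessian metric is complete. So $F$ is the Cheng–Yau potential.

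At $t=1$ we have $\nabla\dot u=\nabla F$. Theorem 2.4(b) then gives $\langle\nabla F,(D^2F)^{-1}\nabla F\rangle\le n$, and Theorem 2.4(a) gives the remaining assertions. □

For cones, self-concordance with parameter $n$ is the theorem of Hildebrand [11] and Fox [8], and the Frobenius bound is contained in the Ricci curvature estimate [8, Theorem 1.5]. Bounds of all orders for the universal barrier are due to Güler [10]. Finally, the conjugate of the indicator of a cone is the indicator of its polar, so (3) contains the self-duality of the canonical barrier as a special case.
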